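# $P_0$ COMPLEMENTARITY WITHOUT THE BOUNDEDNESS HYPOTHESIS: PROXIMAL CONVERGENCE FOR ALMOST EVERY SOLVABLE RIGHT-HAND SIDE, AND A RATE IN LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da Silva and Oliveira asked whether their variable metric proximal algorithm for continuous $P_0$-functions converges when the solution set is not assumed bounded. It can fail, but we prove that failure is exceptional. For every such $F$ and almost every vector $q$, under their hypotheses on the parameters, the algorithm converges for $F+q$ whenever a solution exists. The reason is a Sard theorem without derivatives: a continuous $P_0$ variational inequality on any product of closed convex sets has at most one solution $x(q)$ for almost every $q$.

We also prove that proximal regularization never decreases volume in the space of right-hand sides. Suppose that $q$ has independent Laplace coordinates of scale $\sigma$ and that the problem is almost surely solvable. Then the regularized solution with fixed metric $D$ and center $a$ differs in law from $x(q)$ by at most $\mathbb E\|D(x(q)-a)\|_1/\sigma$ in total variation. The order is sharp, and no modulus of continuity or condition number enters. We give applications to a randomly perturbed algorithm and, for locally Lipschitz $F$, to local convergence with a constant parameter.

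**Key words:** Nonlinear complementarity problem, $P_0$-function, proximal regularization, generic uniqueness, smoothed analysis.

## 1 Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$ and $q\in\mathbb R^n$, the problem NCP$(q)$ asks for a vector $x$ with

$$x\ge 0,\qquad F(x)+q\ge 0,\qquad x^T(F(x)+q)=0 .$$

We suppose only that $F$ is a continuous $P_0$-function. This means that any two distinct points $x,y$ have a coordinate with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

Regularization is a standard way to treat this class. The Tikhonov method was analyzed by Facchinei and Kanzow [8] and by Ravindran and Gowda [13], and the proximal method by Yamashita, Imai and Fukushima [17]. Da Silva and Oliveira [4, 5] add the variable metric term

$$c_k(X^k)^{-r}(x-x^k),\qquad X^k=\operatorname{diag}(x^k),\quad r\ge1 . \tag{1.1}$$

The global convergence theorems of these papers require a nonempty and bounded solution set, and [5] ends by asking whether boundedness can be removed. These theorems also give no rate. Quantitative results for related classes involve a condition measure, such as the handicap of a sufficient matrix, which can be exponentially large; see Ma, Végh and Vladu [11].

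We approach both questions by considering all right-hand sides together. The motivation is the inequality

$$\det(J+D)\ge\det J\ge0, \tag{1.2}$$

valid for a $P_0$-matrix $J$ and a positive diagonal $D$. It suggests that a given set of points solves more regularized problems than original ones, when problems are counted by the volume of their right-hand sides. We prove this without assuming that any Jacobian exists.

The results are the following.

1. For almost every $q$, the problem has at most one solution (Theorem 3.1). This holds for continuous $P_0$ variational inequalities on arbitrary products of closed convex sets.

2. In the same generality, regularization never decreases volume (Theorem 4.1). For random $q$, and a metric and center independent of $q$, this gives a sharp comparison between the laws of the regularized and exact solutions (Theorem 4.2). Under Laplace noise and almost sure solvability, their total variation distance is at most $\mathbb E\|D(x(q)-a)\|_1/\sigma$. No such bound holds for the distance between the two solutions at the same $q$ (Example 4.4).

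3. For almost every $q$, under the parameter hypotheses of [5], the whole sequence generated with (1.1) converges if NCP$(q)$ is solvable. Otherwise it tends to infinity (Theorem 5.1). The exceptional set cannot be omitted, even when the problem is solvable for every $q$ (Example 5.2).

4. For a prescribed right-hand side, we add a vanishing random perturbation to the algorithm. If small perturbations of the problem have solutions in a fixed box, then almost surely the iterates are bounded and their cluster points are solutions (Theorem 5.3). This condition is strictly weaker than having a nonempty bounded solution set.

5. For locally Lipschitz $F$ and Laplace noise, a constant proximal parameter gives local linear convergence with high probability. The parameter depends only on the noise level, a bound on the solution and the desired probability (Theorem 5.5).

Two cases of item 1 are classical. For monotone functions, it is the almost everywhere single-valuedness of monotone operators; see Zarantonello [18], Mignot [12] and Alberti and Ambrosio [1]. For smooth complementarity problems, Sard's theorem gives isolated solutions, as in Saigal and Simon [14], and an isolated solution of a $P_0$ problem is unique, by Facchinei [7] and Gowda and Sznajder [10]. Neither argument covers continuous $P_0$-functions, which may be nowhere differentiable. Weak univalence, the tool used in [5, 13], is not enough either (Remark 3.3).

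Studying a random perturbation of an arbitrary instance is the viewpoint of smoothed analysis [15]. Comparing laws of solutions by a change of variables is the technique of objective perturbation in differential privacy [2], where the problems are smooth and strongly convex. Item 5 rests on an eigenvalue bound in the spirit of Wegner [16].

Section 2 fixes the setting and recalls two known facts, with proofs. Section 3 proves uniqueness almost everywhere. Section 4 contains the volume inequality and the rate, and Section 5 treats the algorithms.

## 2 Preliminaries

### 2.1 Symbols and Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Pi_K$ for the projection onto a closed convex set $K$, and $[x]_+$ for the projection onto $\mathbb R^n_+$. Lebesgue measure is denoted by $\operatorname{vol}$, and a set of measure zero is called *null*. Probability and expectation are $\mathbb P$ and $\mathbb E$. The facts from measure theory that we use can be found in [6].

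### 2.2 $P_0$ Variational Inequalities

Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$, and let $x_i$ denote the $i$-th block of $x$. Let $K=K_1\times\dots\times K_m$, where each $K_i\subset\mathbb R^{n_i}$ is nonempty, closed and convex. The next definition is that of [9].

**Definition 2.1** *A function $F:K\to\mathbb R^n$ is a $P_0$-function if, for all distinct $x,y\in K$, there is an index $i$ such that*

$$x_i\ne y_i\quad\text{and}\quad\langle x_i-y_i,\;F_i(x)-F_i(y)\rangle\ge0 .$$

**Throughout, $F$ is a continuous $P_0$-function on $K$.** We set

$$S(q):=\{x\in K:\ \langle F(x)+q,\;y-x\rangle\ge0\ \text{ for all }y\in K\},$$

$$\Gamma:=\{(x,q):x\in S(q)\}.$$

With blocks of dimension one and $K=\mathbb R^n_+$, the set $S(q)$ is the solution set of NCP$(q)$. With a single block we obtain the monotone variational inequalities.

The set $\Gamma$ is closed. Since $K$ is a product, the inequality defining $S(q)$ holds block by block. Hence any two points $(x,q),(\tilde x,\tilde q)\in\Gamma$ satisfy

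$$\langle x_i-\tilde x_i,\;F_i(x)-F_i(\tilde x)+q_i-\tilde q_i\rangle\le0,\qquad i=1,\dots,m. \tag{2.1}$$

The residual $\Theta_q(x):=x-\Pi_K(x-F(x)-q)$ is continuous on $K$ and vanishes exactly on $S(q)$. As the projection is nonexpansive,

$$x\in S(q')\ \Longrightarrow\ \|\Theta_q(x)\|\le\|q-q'\|. \tag{2.2}$$

### 2.3 The Regularized Problem

A *metric* is a symmetric positive definite block diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_m)$. For a metric $D$, and also for $D=0$, define

$$\pi_D:\Gamma\to\mathbb R^n,\qquad \pi_D(x,q):=q-Dx .$$

A point $x$ solves the variational inequality for the function $F(x)+Dx+p$ if and only if $x\in S(p+Dx)$. The following lemma is essentially known [5, 8, 9].

**Lemma 2.2** *For each metric $D$ and each $p\in\mathbb R^n$, exactly one point $x=T_D(p)$ satisfies $x\in S(p+Dx)$. The map $T_D$ is continuous. Consequently $\pi_D$ is a homeomorphism, and*

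$$\pi_D^{-1}(p)=\big(T_D(p),\;p+DT_D(p)\big).$$

**Proof.** If $x\neq\tilde x$ were two such points, (2.1) would fail at the index given by Definition 2.1.

Fix $x^0\in K$ and let $p^j\to p$. Suppose that $x^j$ solves the variational inequality for $F(x)+Dx+p^j$, either on $K$ or on

$$K^j:=\{x\in K:\ \|x_i-x_i^0\|\le j\ \text{ for all }i\}.$$

We claim that $\{x^j\}$ is bounded. Otherwise, along a subsequence, the blocks in a nonempty set $I$ tend to infinity and the others remain bounded. Let $v^j\in K$ agree with $x^0$ on $I$ and with $x^j$ elsewhere. Then $\{v^j\}$ is bounded.

Apply Definition 2.1 to $x^j$ and $v^j$. Along a further subsequence it gives a fixed index $i\in I$, for which

$$\langle F_i(v^j)+D_ix_i^j+p_i^j,\;x^j_i-x_i^0\rangle\le\langle F_i(x^j)+D_ix_i^j+p_i^j,\;x^j_i-x_i^0\rangle\le0 .$$

The left side tends to $+\infty$. This contradiction proves the claim.

Every cluster point of $\{x^j\}$ solves the problem on $K$ for $p$. Solutions on the compact sets $K^j$ exist by Brouwer's theorem, so we obtain existence. Taking solutions on $K$, we obtain continuity. ∎

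The *regularized solution* with metric $D$ and center $a$ is

$$x_{D,a}(q):=T_D(q-Da).$$

It solves the problem for the function $F(x)+q+D(x-a)$. Note also that

$$x\in S(q)\iff x=T_D(q-Dx). \tag{2.3}$$

### 2.4 Stability

The next lemma is a form of the stability and connectedness theorems of [7, 10, 13].

**Lemma 2.3** *Let $U\subset\mathbb R^n$ be bounded and open, with $S(q)\cap U\ne\emptyset$ and $S(q)\cap\partial U=\emptyset$. Then there is $\delta>0$ such that:*

(i) *$T_D(p)\in U$ for every metric with $\|D\|\le\delta$ and every $p$ with $\|p-q\|\le\delta$;*

(ii) *$\emptyset\ne S(q')\subset U$ whenever $\|q'-q\|<\delta$.*

**Proof.** Choose $\gamma>0$ with $\|\Theta_q\|>2\gamma$ on the compact set $K\cap\partial U$. Choose $M\ge1$ with $\|x\|\le M$ on $\overline U$, and put $\delta=\gamma/M$.

Let $\|D\|\le\delta$ and $\|p-q\|\le\gamma$. If $x=T_D(p)$ belonged to $\partial U$, then (2.2) would give $\|\Theta_q(x)\|\le\|p-q\|+\|Dx\|\le2\gamma$, which is false. So the image under $T_D$ of the closed ball with center $q$ and radius $\gamma$ misses $\partial U$. This image is connected, and by (2.3) it contains $S(q)\cap U$. It therefore lies in $U$, which proves (i).

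Let $\|q'-q\|<\delta$. A cluster point of $T_{\varepsilon I}(q')$, as $\varepsilon\downarrow0$, belongs to $S(q')$. Moreover, each $x\in S(q')$ equals $T_{\varepsilon I}(q'-\varepsilon x)$, which lies in $U$ for small $\varepsilon$. ∎

**Corollary 2.4** *Let $p^k\to q$, and let $D_k$ be metrics tending to zero.*

(i) *If $S(q)=\{x^*\}$, then $T_{D_k}(p^k)\to x^*$.*

(ii) *If $S(q)=\emptyset$, then $\|T_{D_k}(p^k)\|\to\infty$.*

(iii) *If $S(q)$ has more than one point, it contains a compact connected set with more than one point.*

**Proof.** For (i), apply Lemma 2.3 to small balls around $x^*$. For (ii), observe that any cluster point would belong to $S(q)$.

For (iii), take distinct $x^*,\tilde x\in S(q)$ and a closed ball $B$ centered at $x^*$ that excludes $\tilde x$. Suppose that the component of $x^*$ in the compact set $Z=S(q)\cap B$ is $\{x^*\}$. In a compact Hausdorff space, a component is the intersection of the open and closed sets containing it. Hence some relatively open and closed $Z_0\subset Z$ contains $x^*$ and misses $\partial B$.

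The set $S(q)\setminus Z_0$ is then closed. A small neighborhood $U$ of $Z_0$ satisfies the hypotheses of Lemma 2.3 and excludes $\tilde x$. This contradicts $S(q)\subset U$. ∎

## 3 Uniqueness for Almost Every Right-Hand Side

We now prove the Sard theorem. The $P_0$ property is inherited by sections of $K$ with hyperplanes that involve only one block. This allows an induction on the dimension to take the place of differentiation.

**Theorem 3.1** *Let $F$ be a continuous $P_0$-function on a product $K$ of closed convex sets. Then*

$$N:=\{q\in\mathbb R^n:\ S(q)\text{ has more than one point}\}$$

*is a countable union of compact null sets. In particular, it is null and of the first category.*

**Proof.** The triples $(x,\tilde x,q)$ with $x,\tilde x\in S(q)$ and $x\ne\tilde x$ form the intersection of a closed set with an open set. This set is $\sigma$-compact, and so is its projection $N$. We prove $\operatorname{vol}N=0$ by induction on $n$, for all block structures at once.

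Let $\mathcal H$ be the countable family of hyperplanes $H=\{x:\langle u,x\rangle=t\}$, where $t$ is rational and $u\neq0$ is a rational vector supported in a single block. To each $H\in\mathcal H$ meeting $K$ we attach two null sets.

*The set $N_H$.* Let $N_H$ consist of the vectors $q$ for which the variational inequality for $F+q$ on $K\cap H$ has more than one solution. If $n=1$, it is empty.

For $n>1$, identify $H$ with $u^\perp$ by a translation. Then $K\cap H$ is a product of closed convex sets in dimension $n-1$. Differences of its points are orthogonal to $u$. Consequently, the projection of $F$ onto $u^\perp$ is a continuous $P_0$-function there, and the variational inequality depends only on the projections of $F$ and $q$. Thus $N_H$ is a union of lines parallel to $u$. By the induction hypothesis and Fubini's theorem, it is null.

Every point of $S(q)\cap H$ solves the problem on $K\cap H$. Hence

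$$q\notin N_H\ \Longrightarrow\ \bigcup_{s\in\mathbb R}\big(S(q+su)\cap H\big)\ \text{ has at most one point.} \tag{3.1}$$

*The set $M_H$.* Let $M_H$ consist of the vectors $q$ for which there are $x$ and $v$ with

$$x\in S(q)\cap H,\qquad x\pm v\in K,\qquad\langle u,v\rangle\ne0. \tag{3.2}$$

Like $N$, this set is $\sigma$-compact.

Suppose that $q\in M_H\setminus N_H$, with $x,v$ as in (3.2), and that $q+su\in M_H$. By (3.1), the same point $x$ belongs to $S(q+su)$. Testing both variational inequalities with $x\pm v$, we get

$$\langle F(x)+q,v\rangle=0=\langle F(x)+q+su,v\rangle ,$$

so $s=0$. Thus almost every line parallel to $u$ meets $M_H$ at most once, and $M_H$ is null.

*Covering $N$.* Suppose that some $q\in N$ lies outside all the sets $N_H$ and $M_H$. By Corollary 2.4(iii), $S(q)$ contains a compact connected set $C$ with two distinct points $a,b$. Choose $i$ with $a_i\ne b_i$. Then choose $H\in\mathcal H$, with $u$ supported in block $i$, such that

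$$\langle u,a\rangle>t>\langle u,b\rangle .$$

By connectedness and (3.1), $C\cap H$ is a single point $w$. Define

$$C^+=\{x\in C:\langle u,x\rangle\ge t\},\qquad C^-=\{x\in C:\langle u,x\rangle\le t\}.$$

These closed sets have union $C$ and intersection $\{w\}$. Each is connected, because a separation of one of them would give a separation of $C$.

We claim that $w_i$ lies on the segment $[a_i,b_i]$. Otherwise, some $\tilde H\in\mathcal H$ strictly separates $w$ from both $a$ and $b$. It meets $C^+$ and $C^-$ at points different from $w$, and these two points are therefore distinct. This contradicts (3.1) for $\tilde H$.

Since $\langle u,w\rangle=t$, the point $w_i$ is not an endpoint of the segment. Let $v$ be supported in block $i$, with $v_i$ a small positive multiple of $a_i-b_i$. Then $w\pm v\in K$ and $\langle u,v\rangle\ne0$. So $q\in M_H$, a contradiction.

Hence $N$ is covered by countably many null sets. ∎

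Let $\mathcal U$ be the set of $q$ for which $S(q)$ is a singleton, and write $S(q)=\{x(q)\}$ there. The set $\mathcal U=\pi_0(\Gamma)\setminus N$ is Borel, and $x(\cdot)$ is continuous on it by Lemma 2.3(ii). That lemma also gives the following consequence.

**Corollary 3.2** *The set of $q$ for which $S(q)$ is nonempty and bounded is open. It contains almost every $q$ for which $S(q)$ is nonempty.*

Thus any convergence theorem for continuous $P_0$-functions that assumes a nonempty bounded solution set needs, for almost every $q$, only a nonempty one.

**Remark 3.3** The set $N$ can be very irregular. For any continuous $g$, the function

$$F(x)=\big(x_1,\ [x_2-1]_+-g(x_1)\big)$$

is $P_0$ on $\mathbb R^2_+$, and $S(-t,g(t))=\{t\}\times[0,1]$ for $t\ge0$. So $N$ can have Hausdorff dimension two.

The theorem also fails for weakly univalent maps, that is, locally uniform limits of continuous injections. Let $G(x)=(x_1,\,[x_2-1]_+-[-x_2]_+)$. Let $h$ be a homeomorphism of the plane that sends a segment of the first axis onto an arc of positive area. Then $h\circ G$ is the limit of the injections $h\circ(G+\varepsilon I)$, and every point of that arc has a whole segment of preimages.

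## 4 Variable Proximal Regularization

### 4.1 The Volume Inequality

The next theorem is the form of (1.2) that holds without derivatives and in the presence of constraints.

**Theorem 4.1** *For every metric $D$ and every Borel set $A\subset\Gamma$,*

$$\operatorname{vol}\{q:(x,q)\in A\}\ \le\ \operatorname{vol}\{q-Dx:(x,q)\in A\}.$$

**Proof.** Put $\mu_D(A)=\operatorname{vol}\pi_D(A)$. For a metric $D$, this is a Radon measure on $\Gamma$, by Lemma 2.2. By Theorem 3.1, $\mu_0$ is the image of Lebesgue measure on $\mathcal U$ under $q\mapsto(x(q),q)$. It is finite on compact sets, so it is also a Radon measure. It therefore suffices to compare these measures on compact sets $A$.

*Changing one block.* Let $D'$ and $D$ be metrics that differ only in block $i$, with $W=D_i-D_i'$ positive definite. We show that $\mu_{D'}\le\mu_D$.

Take two points $(x,q),(\tilde x,\tilde q)$ of $A$ whose images $p,\tilde p$ under $\pi_{D'}$ agree outside block $i$. Write $\Delta x=x-\tilde x$, and similarly $\Delta p$ and $\Delta F$. By (2.1), every block $l$ satisfies

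$$\langle\Delta x_l,\Delta F_l\rangle+\langle\Delta x_l,D_l'\Delta x_l\rangle+\langle\Delta x_l,\Delta p_l\rangle\le0 .$$

If $\Delta x\ne0$, the index $l$ given by Definition 2.1 must have $\langle\Delta x_l,\Delta p_l\rangle<0$, and so $l=i$. In all cases, then, $\langle\Delta x_i,\Delta p_i\rangle\le0$.

The maps $\pi_D$ and $\pi_{D'}$ agree outside block $i$, and block $i$ of $\pi_D(x,q)$ is $p_i-Wx_i$. In the Euclidean norm $|y|^2=\langle y,W^{-1}y\rangle$ of $\mathbb R^{n_i}$, we have

$$|\Delta p_i-W\Delta x_i|^2=|\Delta p_i|^2-2\langle\Delta x_i,\Delta p_i\rangle+\langle\Delta x_i,W\Delta x_i\rangle\ \ge\ |\Delta p_i|^2 .$$

Fix the coordinates outside block $i$. The corresponding section of $\pi_{D'}(A)$ is thus the image of the section of $\pi_D(A)$ under a map that is nonexpansive for $|\cdot|$. Such a map does not increase $n_i$-dimensional volume. Fubini's theorem gives $\mu_{D'}(A)\le\mu_D(A)$.

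Changing the blocks one after another, we obtain, for every metric $D$,

$$\mu_{\varepsilon I}\le\mu_D\qquad\text{whenever }0<\varepsilon<\lambda_{\min}(D). \tag{4.1}$$

*Passing to the limit.* Let $O\supset A$ be open in $\Gamma$, and let $q\in\pi_0(A)\setminus N$. By Corollary 2.4(i),

$$\pi_{\varepsilon I}^{-1}(q)\longrightarrow(x(q),q)\in A\qquad\text{as }\varepsilon\downarrow0 .$$

Hence $q\in\pi_{\varepsilon I}(O)$ for all small $\varepsilon$. Since $N$ is null, Fatou's lemma and (4.1) give

$$\mu_0(A)\le\liminf_{j\to\infty}\mu_{I/j}(O)\le\mu_D(O).$$

Taking the infimum over $O$ completes the proof. ∎

### 4.2 A Rate of Convergence in Law

Let $q$ now be random, with density $\rho$. We say that $q$ is *Laplace of scale $\sigma$* if, for some $\bar q\in\mathbb R^n$,

$$\rho(q)=(2\sigma)^{-n}\exp(-\|q-\bar q\|_1/\sigma).$$

The event $\{x(q)\in B\}$ is understood to include the condition $q\in\mathcal U$. By Theorem 3.1, it differs from $\{S(q)\cap B\ne\emptyset\}$ by an event of probability zero.

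**Theorem 4.2** *Let the metric $D$ and the center $a$ be fixed independently of $q$. Then, for every Borel set $B\subset K$,*

$$\mathbb P\big(x_{D,a}(q)\in B\big)\ \ge\int_{\{x(q)\in B\}}\rho\big(q-D(x(q)-a)\big)\,dq. \tag{4.2}$$

*In particular:*

(i) *If $q$ is Laplace of scale $\sigma$, then*

$$\mathbb P\big(x_{D,a}(q)\in B\big)\ \ge\ \mathbb E\Big[\mathbf 1_{\{x(q)\in B\}}\;e^{-\|D(x(q)-a)\|_1/\sigma}\Big].$$

(ii) *If, in addition, $S(q)\neq\emptyset$ almost surely, then*

$$\sup_B\Big|\mathbb P\big(x_{D,a}(q)\in B\big)-\mathbb P\big(x(q)\in B\big)\Big|\ \le\ \frac{\mathbb E\,\|D(x(q)-a)\|_1}{\sigma}.$$

(iii) *If $q$ is uniform on an axis-parallel cube of side $\sigma$, and $\|D(x-a)\|_\infty\le\eta\sigma$ for all $x\in B$, then*

$$\mathbb P\big(x_{D,a}(q)\in B\big)\ \ge\ \mathbb P\big(x(q)\in B\big)-2n\eta .$$

**Proof.** The map $(x,q)\mapsto\hat q=q-D(x-a)$ is a homeomorphism of $\Gamma$ onto $\mathbb R^n$. It carries $\mu_D$ to Lebesgue measure, and $x=x_{D,a}(\hat q)$. Therefore

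$$\mathbb P\big(x_{D,a}\in B\big)=\int_\Gamma\mathbf 1_B(x)\,\rho\big(q-D(x-a)\big)\,d\mu_D(x,q).$$

Replacing $\mu_D$ by the smaller measure $\mu_0$ gives (4.2).

Part (i) follows from $\rho(q-v)\ge e^{-\|v\|_1/\sigma}\rho(q)$.

For (ii), use $1-e^{-s}\le s$ in (i) to bound $\mathbb P(x(q)\in B)-\mathbb P(x_{D,a}(q)\in B)$. Applying that bound to $K\setminus B$ gives the opposite sign.

For (iii), the integrand of (4.2) equals $\rho(q)$ at the points of the cube whose distance to its boundary exceeds $\eta\sigma$. The remaining points of the cube have probability at most $2n\eta$. ∎

Parts (i) and (iii) assume neither solvability nor boundedness. For instance, let $D$ be diagonal with entries at most $c$. Suppose that, with probability $p$ under Laplace noise, the problem has a solution with $\|x-a\|_1\le R$. Then, with probability at least $pe^{-cR/\sigma}$, the regularized solution lies in the same ball and so has residual at most $cR$.

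The next example shows that the estimates are sharp.

**Example 4.3** Take $K=\mathbb R^n_+$, $D=cI$, $a=(1,\dots,1)$, and $q$ Laplace with $\bar q=0$.

For $F=0$ and $B=\{0\}$, both sides of (i) equal $2^{-n}e^{-nc/\sigma}$.

For $F_i(x)=[x_i-2]_+$, the problem is always solvable. Almost surely no coordinate of $x(q)$ lies in $(0,2)$, whereas coordinate $i$ of $x_{D,a}(q)$ lies there exactly when $|q_i|<c$. So the left side of (ii) is at least $1-e^{-nc/\sigma}$. The right side equals $(1+\sigma/2)\,nc/\sigma$. The ratio of these two numbers tends to one when $\sigma$ and $nc/\sigma$ tend to zero.

It is essential that Theorem 4.2 compares laws.

**Example 4.4** On $\mathbb R^2_+$, consider the $P_0$-function

$$F(x)=(x_1-2,\ x_2-3-\sin\omega x_1),$$

with $q$ uniform on $[0,1]^2$. Put $x=x(q)$ and $y=x_{cI,0}(q)$. Then

$$x_1=2-q_1,\qquad x_2=3-q_2+\sin\omega x_1,$$

$$y_1=\frac{x_1}{1+c},\qquad y_2=\frac{3-q_2+\sin\omega y_1}{1+c}.$$

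Since $x\in[0,4]^2$, part (iii) shows that the two laws are within $16c$ in total variation, for every $\omega$. However, for each fixed $c>0$, the Riemann–Lebesgue lemma gives

$$\liminf_{\omega\to\infty}\mathbb E\,(x_2-y_2)^2\ge\tfrac12 .$$

## 5 Algorithm and Convergence

In this section $K=\mathbb R^n_+$ and all blocks have dimension one. Given $x^k>0$, $c_k>0$ and $r\ge1$, we write $D_k=c_k(X^k)^{-r}$.

### 5.1 The Algorithm of Da Silva and Oliveira

Up to a constant factor in $\delta_k$, every run of the algorithm of [5] on NCP$(q)$ is a run of the following scheme.

**Algorithm 1**

**Step 0:** *Take $x^0>0$ and positive tolerances $\delta_k\to0$. Put $k=0$.*

**Step 1:** *Select $c_k>0$, and let $\bar x^k=x_{D_k,x^k}(q)$. Find $x^{k+1}>0$ with $\|x^{k+1}-\bar x^k\|\le1$ and*

$$\big\|\min\{x^{k+1},\ F(x^{k+1})+q+D_k(x^{k+1}-x^k)\}\big\|\le\delta_k .$$

**Step 2:** *Increase $k$ by one and repeat Step 1.*

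The hypotheses of [5] on the parameters are:

**(A)** if $\{x^k\}$ is bounded, then $D_k(x^{k+1}-x^k)\to0$;

**(B)** if $\{x^k\}$ is unbounded, then $c_k(X^k)^s\to0$ for every $s\le0$.

Both hold, for example, with $c_k=(k+1)^{-1}\exp(-\|(X^k)^{-1}\|)$.

**Theorem 5.1** *Let $F$ be a continuous $P_0$-function on $\mathbb R^n_+$, and let $q$ lie outside the null set $N$ of Theorem 3.1, which depends only on $F$. Consider any run of Algorithm 1 satisfying* **(A)** *and* **(B)**.

(i) *If NCP$(q)$ has a solution, the solution is unique and the whole sequence $\{x^k\}$ converges to it.*

(ii) *Otherwise, $\|x^k\|\to\infty$.*

**Proof.** Suppose first that $\{x^k\}$ is bounded. By Step 1 and **(A)**,

$$\|\Theta_q(x^{k+1})\|\le\delta_k+\|D_k(x^{k+1}-x^k)\|\to0 .$$

So every cluster point belongs to $S(q)$. As $q\notin N$, the set $S(q)$ is a singleton, and the sequence converges to its element.

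Suppose now that $\{x^k\}$ is unbounded. Hypothesis **(B)**, with $s=-r$ and $s=1-r$, gives $D_k\to0$ and $D_kx^k\to0$. We also have $\bar x^k=T_{D_k}(q-D_kx^k)$. If $S(q)$ were a singleton, Corollary 2.4(i) would make $\{\bar x^k\}$ converge, and $\{x^k\}$ would be bounded. Hence $S(q)=\emptyset$, and Corollary 2.4(ii) gives $\|x^k\|\to\infty$. ∎

The next example shows that an exceptional set is necessary. Its mechanism is that of an affine example given for the Tikhonov method in [8]. Here the problem is, in addition, solvable for every $q$.

**Example 5.2** Define

$$\varphi(t)=[t-3]_+-[1-t]_+,\qquad w(t)=\big[\,|t-2|-\tfrac12\,\big]_+,$$

$$F(x)=\big(\varphi(x_1),\ w(x_1)x_2-1\big).$$

This is a $P_0$-function: use the first index if the first coordinates differ, and the second index otherwise.

Given $q$, take $x_1=3-q_1$ if $q_1\le0$, and $x_1=[1-q_1]_+$ if $q_1>0$. Then $w(x_1)\ge\frac12$, and $x_2=[1-q_2]_+/w(x_1)$ completes a solution of NCP$(q)$ with

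$$\|x\|_\infty\le3+2\|q\|_\infty . \tag{5.1}$$

Now let $q=0$, $x_1^0\in[\frac32,\frac52]$, $x^0_2\ge1$ and $c_k\to0$. The exact iterates $x^{k+1}=\bar x^k$ are

$$x_1^{k+1}=x_1^k,\qquad x_2^{k+1}=x_2^k+(x_2^k)^r/c_k .$$

Hypotheses **(A)** and **(B)** hold. Nevertheless $x_2^k\to\infty$, and $\Theta_0(x^k)=(0,-1)$ for all $k$.

### 5.2 A Perturbed Algorithm

We now treat a prescribed right-hand side, which we take to be $0$ and which may belong to $N$. Fix an axis-parallel cube $Q$ of side one.

**Algorithm 2**

**Step 0:** *Take $x^0>0$ and positive sequences $\sigma_k\to0$, $\beta_k\to0$ and $\eta_k$ with $\sum_k\eta_k<\infty$. Put $k=0$.*

**Step 1:** *Select $c_k>0$ with $\|D_k\|\,(1+\|x^k\|)\le\eta_k\sigma_k$. Then draw $\xi^k$ uniformly from $Q$, independently of the past.*

**Step 2:** *Let $\bar x^k=x_{D_k,x^k}(\sigma_k\xi^k)$, and find $x^{k+1}>0$ with $\|x^{k+1}-\bar x^k\|\le\beta_k$. Increase $k$ by one and repeat Step 1.*

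All selections are understood to be measurable. Boundedness of the solution set is replaced by the following condition, whose constants the algorithm does not use.

**(C)** There are $R,\bar\sigma>0$ such that, for each $\sigma\in(0,\bar\sigma]$ and almost every $\xi\in Q$, the problem NCP$(\sigma\xi)$ has a solution in $[0,R]^n$.

**Theorem 5.3** *Let $F$ be a continuous $P_0$-function on $\mathbb R^n_+$ satisfying* **(C)**. *Then, almost surely, the sequence generated by Algorithm 2 is bounded and all its cluster points solve NCP$(0)$.*

**Proof.** Put $B=[0,R]^n$. For $x\in B$, Step 1 gives

$$\|D_k(x-x^k)\|_\infty\le(R+1)\eta_k\sigma_k . \tag{5.2}$$

Let $\sigma_k\le\bar\sigma$, and condition on everything preceding the draw of $\xi^k$. Then $D_k$ and $x^k$ are fixed. By **(C)** and Theorem 4.2(iii),

$$\mathbb P(\bar x^k\notin B)\le2n(R+1)\eta_k .$$

By the Borel–Cantelli lemma, almost surely $\bar x^k\in B$ for all large $k$. Moreover,

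$$\bar x^k\in S\big(\sigma_k\xi^k+D_k(\bar x^k-x^k)\big),$$

and the argument of $S$ then tends to zero, by (5.2). The conclusion follows because $\Gamma$ is closed and $\beta_k\to0$. ∎

The rule for $c_k$ can be fixed in advance because the bound in Theorem 4.2 is uniform in $F$. Theorem 3.1 alone would not provide such a rule.

Condition **(C)** covers the usual hypotheses. Recall that $F$ is a $P_*(\kappa)$-function, with $\kappa\ge0$, if the products $p_i=(x_i-y_i)(F_i(x)-F_i(y))$ always satisfy

$$\sum_ip_i+4\kappa\sum_i[p_i]_+\ge0 .$$

Such functions are $P_0$, and $\kappa=0$ gives the monotone ones.

**Proposition 5.4** *With $Q=[1,2]^n$, condition* **(C)** *holds in each of the following cases:*

(i) *$S(0)$ is nonempty and bounded;*

(ii) *$F$ is a $P_*(\kappa)$-function and $S(0)$ is nonempty;*

(iii) *$F$ is the function of Example 5.2.*

**Proof.** Case (i) follows from Lemma 2.3(ii), and case (iii) from (5.1).

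For (ii), take $x^*\in S(0)$, $R>2(1+4\kappa)\|x^*\|_1$ and $q\in\sigma Q$. Let $x$ solve the variational inequality for $F+q$ on $[0,R]^n$. For every $i$ we have $(F_i(x)+q_i)(x_i-x_i^*)\le0$ and $F_i(x^*)(x_i-x_i^*)\ge0$. The products for the pair $x,x^*$ therefore satisfy $p_i\le q_i(x_i^*-x_i)$. Hence

$$0\le\sum_iq_i(x_i^*-x_i)+4\kappa\sum_iq_ix_i^* .$$

Since $\sigma\le q_i\le2\sigma$, this gives $\|x\|_1\le2(1+4\kappa)\|x^*\|_1<R$. The upper bounds are inactive, so $x\in S(q)$. ∎

### 5.3 A Constant Parameter

Finally, fix a positive diagonal matrix $D$ and consider the proximal iteration

$$x^{k+1}=x_{D,x^k}(q). \tag{5.3}$$

No choice $D=cI$ is locally stable for all $P_0$ problems. Indeed, let $C$ be a cyclic permutation matrix of order three. Then $\varepsilon(I+4C)$ is a $P$-matrix, and it has an eigenvalue $\lambda$ with $|c+\lambda|^2=c^2-2c\varepsilon+13\varepsilon^2$. If $\varepsilon<2c/13$, a positive solution of the corresponding linear problem is unstable for (5.3).

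For a random right-hand side, such behavior is unlikely, with a bound independent of $F$.

**Theorem 5.5** *Let $F$ be a locally Lipschitz $P_0$-function on $\mathbb R^n_+$, and let $q$ be Laplace of scale $\sigma$. Fix $a\in\mathbb R^n$, $R>0$ and a positive diagonal matrix $D$ with entries at most $c$. With probability at least $1-9cR/\sigma$, the following holds. If $x^*\in S(q)$ and $\|x^*-a\|_1\le R$, then (5.3), started sufficiently near $x^*$, satisfies*

$$\|x^k-x^*\|=O(2^{-k}).$$

**Proof.** We may assume that $t:=\sigma/(cR)\ge3$, since otherwise there is nothing to prove. Consider the locally Lipschitz maps

$$G(z)=F([z]_+)+z-[z]_+,\qquad G_t(z)=G(z)+tD([z]_+-a).$$

The relations $x=[z]_+$ and $z=x-F(x)-q$ give a bijection between $G^{-1}(-q)$ and $S(q)$. The same holds for $G_t$ and the regularized problem, so $G_t$ is injective by Lemma 2.2.

Let $Z$ be the set of points with no zero coordinate at which $G$ is differentiable with nonsingular derivative. By Rademacher's theorem and the area formula [6], $G(\mathbb R^n\setminus Z)$ is null. So, almost surely, every solution comes from a point of $Z$.

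For $z\in Z$, let $\alpha=\{i:z_i>0\}$, and let $J$ be the derivative of $x_\alpha\mapsto F_\alpha(x_\alpha,0)$ at $z_\alpha$. Then

$$\det G'(z)=\det J,\qquad\det G_t'(z)=\det(J+tD_\alpha),$$

where an empty determinant equals one.

Differentiating Definition 2.1 shows that each $v\ne0$ has an index with $v_i\ne0$ and $v_i(Jv)_i\ge0$. This is equivalent to the nonnegativity of all principal minors of $J$; see [3, Section 3.4]. Hence $\det J>0$, and

$$P_z(s):=\frac{\det(J+sD_\alpha)}{\det J}=1+\sum_{j\ge1}d_js^j,\qquad d_j\ge0 .$$

Let $Z_0$ be the set of $z\in Z$ such that $\|[z]_+-a\|_1\le R$ and $P_z$ has a complex root of modulus at most $3$. For $z\in Z_0$ we have $\sum_jd_j3^j\ge1$, and therefore $P_z(t)\ge t/3$. We also have $\|G_t(z)-G(z)\|_1\le\sigma$. Using the injectivity of $G_t$ and the area formula, we obtain

$$1\ \ge\int_{Z_0}\rho(-G_t)\det G_t'\,dz\ \ge\ \frac{t}{3e}\int_{Z_0}\rho(-G)\det G'\,dz\ \ge\ \frac t{3e}\,\mathbb P\big(-q\in G(Z_0)\big).$$

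Thus $\mathbb P(-q\in G(Z_0))\le3e/t\le9cR/\sigma$.

It remains to consider a solution $x^*=[z]_+$ with $z\in Z$ and with all roots of $P_z$ of modulus greater than $3$. The map $\Phi(y)=x_{D,y}(q)$ is continuous and fixes $x^*$. Since $z$ has no zero coordinate, $x^*$ is strictly complementary. So $\Phi(y)$ has support $\alpha$ for $y$ near $x^*$, and

$$F_\alpha(\Phi(y))-F_\alpha(x^*)+D_\alpha(\Phi(y)-y)_\alpha=0 .$$

It follows that

$$(J+D_\alpha)(\Phi(y)-x^*)_\alpha=D_\alpha(y-x^*)_\alpha+o(\|\Phi(y)-x^*\|).$$

The matrix $J+D_\alpha$ is invertible. Hence $\Phi$ is differentiable at $x^*$, with derivative $(J+D_\alpha)^{-1}D_\alpha$ on the block $\alpha$ and zero elsewhere.

If $\lambda\ne0$ is an eigenvalue of this derivative, then $1-1/\lambda$ is a root of $P_z$, so $|\lambda|<\frac12$. In a suitable norm the derivative has norm less than $\frac12$. Near $x^*$, each step therefore at least halves the distance to $x^*$ in that norm. ∎

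## Conclusion

The question left open in [5] has a negative answer for individual problems and a positive answer for almost every right-hand side, under continuity and the $P_0$ property alone. Uniqueness almost everywhere and the volume inequality hold on all products of closed convex sets. Together they give a sharp error bound for regularization with a random right-hand side, in which no regularity modulus of $F$ appears.

That bound concerns the law of one regularized solution whose metric and center are independent of the perturbation. It does not estimate the work needed to solve the regularized problem. Theorem 5.5 is local, and we do not know under which hypotheses it has a global counterpart with a parameter independent of $F$.
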